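# A single first-order equation that determines the optimal value function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal value function $v$ of a parametric optimization problem solves, in the viscosity sense, one first-order equation for each direction in the parameter space. We ask whether a single equation can replace this family if its direction varies continuously with the parameter. In any Banach space of dimension at least two with separable dual, we prove that a direction field with modulus of continuity $\omega$ can determine $v$ up to a constant, on every connected open set, if and only if $\int_0^1 dr/\omega(r)<\infty$. The field we construct satisfies a comparison principle. It also gives a real linear transport equation, with a linear right-hand side, that has no continuous viscosity solution in any open set. In Euclidean spaces we obtain sharp Hölder and Lipschitz estimates from one Hölder direction field.

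## 1. Introduction

Let $U$ be an open subset of a real Banach space $\mathcal Y$. For $u\in U$, let
$$v(u)=\inf_{x\in\Phi(u)}f(x,u),\qquad S(u)=\{x\in\Phi(u):f(x,u)=v(u)\}\tag{1.1}$$
be the optimal value and the optimal set of a problem with objective $f$ and feasible set mapping $\Phi$. Ochoa and Vera de Serio [17, Lemma 4.3] showed, under suitable assumptions, that for any choice of directions $d(u)$ the function $v$ is a viscosity solution of
$$-\langle\nabla w(u),d(u)\rangle+\inf_{x\in S(u)}D_{d(u)}f_x(u)=0,\tag{1.2}$$
where $f_x=f(x,\cdot)$. Their Lipschitz theorem, comparison principle and uniqueness theorem [17, Theorem 3.1, Lemma 5.1, Theorem 5.2] then use (1.2) for *all* unit directions at once. Can one direction field do the same work?

We call a field $d$ *determining* if, for every problem satisfying conditions (A) and (B) below on a connected open set $U$, the continuous viscosity solutions of (1.2) are exactly the functions $v+c$, $c\in\mathbb R$. There is no boundary condition, $U$ may be arbitrarily small, and $d$ is the same for all problems. For such a field, the single equation (1.2) is equivalent to the whole family.

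The method of characteristics suggests that no such field exists when $\dim\mathcal Y\ge2$. Our main result, Corollary 4.3, says that this is correct precisely under Osgood's condition: a determining field with modulus of continuity $C\omega$ exists if and only if $\int_0^1dr/\omega(r)<\infty$. For instance, there is one with modulus $r\log^2(1/r)$ near $r=0$, and there is none with modulus $r\log(1/r)$.

The same condition characterizes a failure of local solvability, reminiscent of Lewy's example [15] but with real coefficients. For every non-Osgood $\omega$ there is a function $b$ with modulus $C\omega$ such that
$$w_t+b(t,z)\,w_z=z$$
has no continuous viscosity solution in any open subset of the plane. In $\mathbb R^m$ we also show that one field of class $C^\alpha$ gives a gain of $1-\alpha$ derivatives, up to Lipschitz continuity. No field of that class gives more.

Continuous equations with nonunique solutions through every point go back to Lavrentieff [14] and Hartman [13]. Nonuniqueness alone does not answer our question. Bonatti and Franks [4] constructed a Hölder field tangent to many foliations, and each foliation supplies local continuous first integrals. Crandall and Lions [9] showed that viscosity solutions of transport equations with continuous coefficients need not be unique. Well-posedness is studied in [16] for one-sided Lipschitz fields and in [11] for Osgood fields. Colombo and Kumar [8] proved that Osgood's condition is sharp for uniqueness in the continuity equation. Those counterexamples produce too many solutions, whereas we must exclude every nonconstant continuous solution of the homogeneous equation in every open set. We know of no earlier field with this property. For several fields, such conclusions belong to Chow–Rashevskii theory; see [18] for Hölder distributions.

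Our construction is a deterministic counterpart of the coalescing paths of Arratia [2] and of the dual webs of Tóth and Werner [19]. As in [8], all scales act simultaneously. As in Armstrong and Vicol [1], each scale is carried by the flow of the larger ones. The exponent $1-\alpha$ also appears, for Sobolev norms and random fields, in the regularization theorem of [12].

Section 2 fixes the assumptions and relates viscosity solutions to trajectories. Section 3 constructs a scalar differential equation whose solutions coalesce at all scales. Section 4 proves the main result, and Section 5 contains the estimates in finite dimensions.

## 2. Notation and preliminaries

### 2.1. Basic notation and assumptions

The closed ball with center $u$ and radius $r$ is $B(u,r)$. A *direction field* is a continuous, nowhere vanishing map $d$ with values in $\mathcal Y$. Its *trajectories* are the solutions of $\dot y=d(y)$. Replacing $d$ by $d/\|d\|$ does not change the solutions of (1.2).

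A *modulus* is a continuous, concave, strictly increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. It is subadditive, and $\Lambda(r)=\omega(r)/r$ is nonincreasing. It is *non-Osgood* if
$$\Omega(r)=\int_0^r\frac{ds}{\omega(s)}<\infty\qquad(r>0),$$
and *Osgood* otherwise.

**Assumption on the parameter space.**

(H) $\dim\mathcal Y\ge2$ and $\mathcal Y^*$ is separable.

Then $\mathcal Y$ is separable and has an equivalent Fréchet differentiable norm [10].

**Assumptions on the problem.** The variable $x$ ranges over a closed subset $X$ of a Banach space.

(A) The function $f$ and its partial Fréchet derivative $\nabla_uf$ are continuous on $X\times U$. For each $u\in U$ there are $a\in\mathbb R$ and a compact set $C$ such that $\emptyset\ne\{x\in\Phi(u'):f(x,u')\le a\}\subset C$ for all $u'$ near $u$.

(B) Either $\Phi$ is a fixed closed set, or $\Phi(u)=\{x\in X:G(x,u)\in K\}$. In the second case $G$ is a continuous map into a topological vector space, $K$ is closed, and $G(x,u)\in\operatorname{int}K$ whenever $x\in S(u)$.

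These are the conditions of [17], with their directional differentiability assumptions strengthened to continuity of $\nabla_uf$. The *trivial problem*, in which $X$ is a point and $f=0$, satisfies them. The following lemma is Danskin's theorem in this setting; compare [5].

**Lemma 2.1.** *Under (A) and (B), the sets $S(u)$ are nonempty and compact. If $u_k\to u$ and $x_k\in S(u_k)$, then a subsequence of $x_k$ converges to a point of $S(u)$. The function $v$ is locally Lipschitz, and its one-sided directional derivatives are*
$$D_ev(u)=\min_{x\in S(u)}\langle\nabla_uf(x,u),e\rangle .$$

*Proof.* If $\Phi$ is fixed, replace $X$ by $\Phi$. In both cases the graph of $\Phi$ is then closed in $X\times U$ and contains a neighborhood of each pair $(x,u)$ with $x\in S(u)$. By (A), the optimal sets are nonempty, compact, and locally contained in one compact set. For $x\in S(u)$ we have $v\le f(x,\cdot)$ near $u$, with equality at $u$.

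If $u_k\to u$ and $x_k\in S(u_k)$ converges to $x$, it follows that $v(u)\le f(x,u)=\lim v(u_k)\le v(u)$. Thus $x\in S(u)$ and $v$ is continuous. Consequently $\nabla_uf$ is locally bounded on the graph of $S$. The upper Dini derivatives of $v$ are therefore locally bounded above, so $v$ is locally Lipschitz.

The inequality $v\le f(x,\cdot)$ gives the upper bound for $D_ev(u)$. For the lower bound, take $u_k=u+s_ke$ with $s_k\downarrow0$, and $x_k\in S(u_k)$ with $x_k\to x\in S(u)$. For large $k$ we have $x_k\in\Phi(u)$, so
$$v(u_k)-v(u)\ge f(x_k,u_k)-f(x_k,u)=s_k\langle\nabla_uf(x,u),e\rangle+o(s_k).\qquad\square$$

For a direction field $d$, put
$$g_d(u)=\min_{x\in S(u)}\langle\nabla_uf(x,u),d(u)\rangle,\qquad g^d(u)=\max_{x\in S(u)}\langle\nabla_uf(x,u),d(u)\rangle .$$
By Lemma 2.1 both functions are locally bounded, $g_d$ is lower semicontinuous, and $g^d$ is upper semicontinuous.

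### 2.2. Viscosity solutions and trajectories

We allow a locally bounded error term $\varphi$ and consider
$$-\langle\nabla w,d\rangle+g_d+\varphi=0.\tag{2.1}$$
Equation (1.2) is the case $\varphi=0$. Let $\mathcal J^-w(u)$ be the set of $p\in\mathcal Y^*$ such that $w(u')\ge w(u)+\langle p,u'-u\rangle+o(\|u'-u\|)$, and let $\mathcal J^+w=-\mathcal J^-(-w)$.

**Definition 2.2.** A continuous function $w$ is a *subsolution* of (2.1) if $\langle p,d(u)\rangle\ge g_d(u)+\varphi(u)$ for all $u$ and all $p\in\mathcal J^+w(u)$. It is a *supersolution* if the opposite inequality holds for all $p\in\mathcal J^-w(u)$, and a *solution* if it is both.

**Lemma 2.3.** *Let $h$ be continuous. Suppose that for each $u$ there is a curve $y$ with $y(0)=u$, $\dot y(0^+)=d(u)$ and $(h\circ y)'(0^+)=\varphi(u)$. Then $v+h$ solves (2.1). In particular, $v+c$ solves (1.2).*

*Proof.* By Lemma 2.1, $(v+h)\circ y$ has right derivative $g_d(u)+\varphi(u)$ at $0$. Evaluate the definitions of $\mathcal J^\pm$ along $y$. $\square$

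For a converse we use the Clarke–Ledyaev mean value inequality, in the form given in [6, Theorem 3.6.1].

**Theorem 2.4.** *Assume (H). Let $Y\subset\mathcal Y$ be nonempty, closed, bounded and convex, let $a\in\mathcal Y$, and let $[a,Y]$ be the convex hull of $\{a\}\cup Y$. Suppose that $w$ is continuous and bounded below on $[a,Y]+B(0,\eta_0)$ for some $\eta_0>0$, and that*
$$r<\lim_{\eta\downarrow0}\ \inf_{Y+B(0,\eta)}w-w(a).$$
*For every $\epsilon>0$ there are $z$ within distance $\epsilon$ of $[a,Y]$ and $p\in\mathcal J^-w(z)$ such that $r<\langle p,y-a\rangle+\epsilon\|y-a\|$ for all $y\in Y$.*

Call $u$ *regular* if there is a trajectory $y_u:[0,\infty)\to\mathcal Y$ starting at $u$, and every forward trajectory from $u$ is a restriction of it. All the points $y_u(s)$ are then regular. The next lemma adapts the weak monotonicity principle of [7, Chapter 4]. We write $\varphi^*$ and $\varphi_*$ for the upper and lower semicontinuous envelopes of $\varphi$.

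**Lemma 2.5.** *Let $d:\mathcal Y\to\mathcal Y$ be a uniformly continuous direction field with relatively compact range and $\|d\|\le2$. Let $u$ be regular, with $y_u([0,T])\subset U$, and put $h=w-v$. If $w$ is a supersolution of (2.1), then*
$$h(y_u(T))-h(u)\le\int_0^T\varphi^*(y_u(s))\,ds.$$
*If $w$ is a subsolution, the opposite inequality holds with $\varphi_*$ in place of $\varphi^*$.*

*Proof.* Write $y=y_u$. Suppose that $\psi$ is upper semicontinuous and locally bounded, and that $\langle p,d(z)\rangle\le\psi(z)$ whenever $p\in\mathcal J^-w(z)$. We first prove
$$w(y(T))-w(u)\le\int_0^T\psi(y(s))\,ds.\tag{2.2}$$
After subdividing $[0,T]$, we may assume that $w$ and $\psi$ are bounded on $B(u,5T)\subset U$. For large $n$ put $\theta=T/n$. Choose $\varepsilon_n\in(0,1/2]$ tending to zero such that $\|d(z)-d(z')\|\le\varepsilon_n$ whenever $\|z-z'\|\le4\theta$.

Start from $u_0=u$. Given $u_i$ with $i<n$, let $G_i=\sup_{B(u_i,4\theta)}\psi$. We claim that some $u_{i+1}\in B(u_i+\theta d(u_i),2\theta\varepsilon_n)$ satisfies
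$$w(u_{i+1})\le w(u_i)+\theta(G_i+2\varepsilon_n).$$
Otherwise Theorem 2.4 applies with $a=u_i$, $Y=B(u_i+\theta d(u_i),\theta\varepsilon_n)$, $r=\theta(G_i+\varepsilon_n)$ and $\epsilon=\min\{\theta,\varepsilon_n/2\}$. The resulting point $z$ lies in $B(u_i,4\theta)$, so $u_i+\theta d(z)\in Y$. This gives $r<\theta\langle p,d(z)\rangle+2\theta\epsilon\le r$, a contradiction.

The polygon $y_n$ with $y_n(i\theta)=u_i$ is $3$-Lipschitz and satisfies $\|\dot y_n-d(y_n)\|\le3\varepsilon_n$. Since $d$ has relatively compact range, a subsequence converges uniformly to a trajectory, which must be $y$. Summing the inequalities above and using Fatou's lemma proves (2.2).

For a supersolution, apply (2.2) with $\psi=g^d+\varphi^*$. For a subsolution, apply it to $-w$ with $\psi=-g_d-\varphi_*$. By Lemma 2.1, the Lipschitz function $v\circ y$ has right derivative $g_d(y)$ and left derivative $g^d(y)$. Both equal $(v\circ y)'$ almost everywhere, and the conclusion follows. $\square$

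## 3. A differential equation with coalescing solutions

This section concerns the scalar equation
$$\dot z=\beta(t,z).\tag{3.1}$$
At each scale we divide the plane into cells, and in each cell the field pushes solutions from one wall to the other. A cell is then subdivided. The subcells that push in the reverse direction are made too narrow to stop this motion.

**Theorem 3.1.** *Let $\omega$ be a non-Osgood modulus and $0<\varepsilon\le1$. There are a function $\beta:\mathbb R^2\to[-\varepsilon,\varepsilon]$, integer powers of two $\tau_j\downarrow0$, and locally finite sets $Z_j(t)\subset\mathbb R$, defined for $t\in\tau_j\mathbb Z$, with the following properties.*

*(i) $|\beta(t,z)-\beta(t',z')|\le8\,\omega(|t-t'|+|z-z'|)$.*

*(ii) Two solutions of (3.1) that lie in the same component of $\mathbb R\setminus Z_j(t)$ at time $t\in\tau_j\mathbb Z$ coincide at time $t+\tau_j$.*

*(iii) For each dyadic rational $t$ and all $z$ outside a countable set, the solution starting at $(t,z)$ is unique forward in time.*

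*(iv) If $\omega(r)=r^\alpha$ with $0<\alpha<1$, there are $N,C>1$ such that $\tau_j\le CN^{-j(1-\alpha)}$ and distinct points of $Z_j(t)$ are at least $N^{-j}/C$ apart.*

*Proof.* **Step 1: the scales.** Unless $\omega$ is a power $r^\alpha$, replace it by $\min\{\omega(r),\sqrt r\}$, which is again non-Osgood. Given $\ell_j>0$, let $\tau_j$ be the power of two in $[64\Omega(\ell_j),128\Omega(\ell_j))$. Define $\lambda_j,E_j,\eta_j,\delta_j$ and $L_j$ by
$$\lambda_j=\frac{\Lambda(\ell_j)}4,\quad E_j=e^{\lambda_j\tau_j},\quad \eta_j=\frac{\ell_j}{8E_j^2},\quad\omega(\delta_j)=\frac{\omega(\ell_j)}{400E_j^2},\quad L_j=\frac{\Lambda(\ell_{j+1})}8.$$
Concavity gives $\delta_j\le\ell_j/400$. We choose $\ell_1>\ell_2>\cdots$ so that $2\omega(\ell_1)\le\varepsilon$ and, for all $j\ge1$,
$$\begin{gathered}\omega(\ell_j)\le4^{-j}\omega(\tau_j/4),\qquad L_j\ge\Lambda(\ell_j),\qquad\ell_{j+1}\le\frac{\delta_j}{4E_j^2},\\ \tau_{j+1}\le\frac{\tau_j}{32},\qquad\frac1{L_j}\log\frac{\ell_j}{\eta_{j+1}}\le\Omega(\ell_j).\end{gathered}\tag{3.2}$$
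To see that this is possible, note that
$$\frac1{L_j}\log\frac{\ell_j}{\eta_{j+1}}=\frac{8\log(8\ell_j/\ell_{j+1})}{\Lambda(\ell_{j+1})}+4\tau_{j+1}.$$
If $\omega(r)\le\sqrt r$, then as $r\to0$,
$$\Lambda(r)\ge\frac1{\Omega(r)}\to\infty,\qquad\frac{\log(1/r)}{\Lambda(r)}\le2\Omega(\sqrt r)\to0,\qquad\frac{\omega(\Omega(r))}{\omega(r)}\ge\Lambda(\sqrt r)\to\infty .$$
It therefore suffices to take each $\ell_j$ small enough in turn. If $\omega(r)=r^\alpha$, then $\Lambda\Omega=1/(1-\alpha)$, so $E_j$ and $\ell_j/\delta_j$ are bounded in terms of $\alpha$. Also $\omega(\ell_j)/\omega(\tau_j/4)\le\ell_j^{\alpha^2}$. In this case we take $\ell_j=N^{-j}$ with $N$ large.

Put $\kappa_j(r)=\min\{\omega(r),L_jr\}$. Since $\ell_{j+1}\le\delta_j$ and $L_j\ge8L_{j-1}$, we have
$$\sum_{i\ge j}\omega(\ell_i)\le2\omega(\ell_j),\qquad\sum_{i<j}L_i\le\lambda_j.\tag{3.3}$$
Moreover,
$$\kappa_j(r)\ge4\lambda_jr\ \ (r\le\ell_j),\qquad\int_{\eta_{j+1}}^{\ell_j}\frac{dr}{\kappa_j(r)}\le2\Omega(\ell_j)\le\frac{\tau_j}{32},\qquad3\omega(\delta_{j+1})\le\frac12\kappa_j(\eta_{j+1}).\tag{3.4}$$
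The first two inequalities follow from (3.2). The third follows from $\kappa_j(\eta_{j+1})=\omega(\ell_{j+1})/(64E_{j+1}^2)$.

**Step 2: the cells.** A *$j$-window* is an interval $[k\tau_j,(k+1)\tau_j]$ with $k\in\mathbb Z$. We construct continuous functions $b_j(t,z)$ that are $L_j$-Lipschitz in $z$ and satisfy $|b_j|\le\omega(\ell_j)$. By (3.3), the sum $F_j=\sum_{i<j}b_i$ is then $\lambda_j$-Lipschitz in $z$ and bounded by $\varepsilon$.

Over each $j$-window we select a locally finite family of solutions of $\dot z=F_j(t,z)$, called *$j$-walls*. They do not meet, and their mutual distances differ from their initial values by a factor of at most $E_j$. The regions strictly between consecutive walls are the *$j$-cells*. Each cell has a sign and is labeled *wide* or *narrow*. The upper wall of a positive cell is *attracting* and its lower wall is *repelling*; for a negative cell the roles are reversed. We require four properties.

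(W1) The initial width of a wide cell lies in $[\ell_j/(4E_j),\ell_j/E_j]$, and that of a narrow cell lies in $[\delta_j/(4E_j),\delta_j/E_j]$.

(W2) Adjacent cells have opposite signs and are not both narrow. In particular, a wall has the same type on both sides.

(W3) For $j\ge2$, the $(j-1)$-walls restrict to $j$-walls. Over each $j$-window, a $(j-1)$-cell is divided into $j$-cells that are alternately wide and narrow, the first and last being wide. The wide ones inherit its sign, and the narrow ones have the opposite sign.

(W4) No attracting $j$-wall ends at a point where a repelling $j$-wall of the next window starts.

By (W1) and (3.2), throughout the window every cell has width in $[\ell_{j+1},\ell_j]$. Wide cells have width at least $2\eta_j$, and narrow cells have width at most $\delta_j$.

Given the $j$-cells, let $\rho_j(t,z)$ be the distance from $z$ to the $j$-walls at time $t$, and let $\sigma_j(t)=\operatorname{dist}(t,\tau_j\mathbb Z)$. Define
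$$a_j=\min\{\kappa_j(\rho_j),\,4^{-j}\omega(\sigma_j)\},\qquad b_j=\pm a_j,$$
with the sign of the cell. This function vanishes on the $j$-walls and at the ends of the $j$-windows, and it has the required properties. The $j$-walls therefore also solve $\dot z=F_{j+1}(t,z)$.

For $j=1$ take the lines $z=k\ell_1/E_1$, $k\in\mathbb Z$. All cells are wide, with alternating signs that are the same in every window.

To pass from $j$ to $j+1$, put $\ell'=\ell_{j+1}/E_{j+1}$ and $\delta'=\delta_{j+1}/E_{j+1}$. At the start of each $(j+1)$-window, divide the cross-section of each $j$-cell into equal intervals of length in $(\ell'/2,\ell']$. Replace each interior division point $c$ by two points, one in $(c-\delta'/2,c-\delta'/8)$ and one in $(c+\delta'/8,c+\delta'/2)$. Start new walls at these points, and call the cell between each such pair narrow. With signs assigned by (W3), properties (W1)–(W3) hold, and old walls keep their types.

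The type of a new wall depends only on its place in the order, so the remaining freedom can be used to obtain (W4). First choose all new attracting walls so that none ends at the starting point of an old repelling wall. Then choose all new repelling walls so that none starts at the endpoint of an attracting wall. Each choice excludes only countably many starting points. For two old walls, (W4) follows from the previous stage or from the disjointness of the $j$-walls.

Set $\beta=\sum_{j\ge1}b_j$. Then $|\beta|\le\varepsilon$.

**Step 3: the modulus of continuity.** Let $P=(t,z)$, $P'=(t',z')$ and $r=|t-t'|+|z-z'|$. Since walls have slope at most one, $\rho_j$ is $1$-Lipschitz within each window. We claim that
$$|b_j(P)-b_j(P')|\le2\min\{\kappa_j(r),\omega(\ell_j)\}+2\cdot4^{-j}\omega(r).$$
If the points lie in the same cell, this follows from the subadditivity of $\kappa_j$ and $\omega$. Otherwise the segment joining them meets a wall or the end of a window. In that case $a_j(P)$ and $a_j(P')$ are each at most half of the right-hand side.

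Let $k$ be the number of indices $j$ with $\ell_j\ge r$. By (3.3), the terms $\min\{\kappa_j(r),\omega(\ell_j)\}$ with $j<k$ add up to at most $\lambda_kr\le\omega(r)/4$. The term with $j=k$ is at most $\omega(r)$, and the remaining terms add up to at most $2\omega(\ell_{k+1})\le2\omega(r)$. This proves (i).

**Step 4: smaller scales do not reverse the motion.** We show that in a $j$-cell of sign $s$,
$$s\sum_{i\ge j}b_i\ge\tfrac12a_j.\tag{3.5}$$
This is clear at a point where $sb_i\ge0$ for all $i>j$. At any other point, let $k+1>j$ be the first index with $sb_{k+1}<0$. The cells of levels $j,\dots,k$ containing the point have sign $s$, and its $(k+1)$-cell is narrow. By (W3), $\rho_k\ge2\eta_{k+1}$. Hence (3.3) and (3.4) give
$$\sum_{i>k}a_i\le\omega(\delta_{k+1})+2\omega(\ell_{k+2})\le3\omega(\delta_{k+1})\le\tfrac12\kappa_k(\rho_k).$$
Since $\sigma_i\le\sigma_k$ for $i>k$, the same sum is at most $\frac13 4^{-k}\omega(\sigma_k)$. It is therefore at most $a_k/2$, and (3.5) follows.

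Consider a solution of (3.1) while it lies in a $j$-cell. Let $p$ and $q$ be its distances to the repelling and attracting walls. By (3.5),
$$\dot p\ge\tfrac12a_j-\lambda_jp,\qquad\dot q\le-\tfrac12a_j+\lambda_jq.\tag{3.6}$$
Gronwall's inequality gives two facts, valid until the end of the window. A solution inside a cell cannot reach its repelling wall. A solution on an attracting wall cannot leave it.

**Step 5: no solution stays in a $j$-cell for a whole $j$-window.** Suppose that $z(\cdot)$ does so. On the middle half of the window, (3.2) gives $a_j=\kappa_j(\rho)$, where $\rho=\min\{p,q\}$. By (3.4) and (3.6),
$$\dot p\ge\tfrac14\kappa_j(p)\quad\text{when }p\le q,\qquad\dot q\le-\tfrac14\kappa_j(q)\quad\text{when }q\le p.$$
Thus $p-q$ has positive derivative at each of its zeros, and so has at most one zero there. It follows that on some interval of length $\tau_j/4$, the function $\rho$ is the distance to one fixed wall $\xi$, is monotone, and satisfies $|\dot\rho|\ge\kappa_j(\rho)/4$.

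By (3.4), the part of this interval where $\rho\ge\eta_{j+1}$ has length at most $\tau_j/8$. The rest is an interval of length at least $\tau_j/8\ge4\tau_{j+1}$. It contains a $(j+1)$-window, on which
$$0<|z-\xi|<\eta_{j+1}.$$

During this smaller window the solution stays in the wide $(j+1)$-cell adjacent to $\xi$. Its distance to the other wall of that cell exceeds $\eta_{j+1}>\eta_{j+2}$. We may therefore repeat the argument, and it selects the same wall $\xi$. We obtain nested windows on which $|z-\xi|<\eta_i$, with $\eta_i\to0$. At their common point $z=\xi$, a contradiction.

**Step 6: conclusion.** Let $Z_j(t)$ be the set of starting points of the repelling $j$-walls over $[t,t+\tau_j]$. Each component of its complement contains the starting point of exactly one attracting wall. By Steps 4 and 5, every solution starting in that component is on this wall at time $t+\tau_j$. This proves (ii).

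By (W4), the endpoint of this wall is not in $Z_j(t+\tau_j)$. Inductively, the solutions in (ii) coincide at all times $t+k\tau_j$, $k\ge1$. Now let $t$ be dyadic, so that $t\in\tau_j\mathbb Z$ for all large $j$. If $z$ avoids the corresponding sets $Z_j(t)$, any two solutions from $(t,z)$ agree at a dense set of later times. This proves (iii).

Finally, two consecutive repelling walls have a wide cell between them. Hence (iv) follows from (W1) and Step 1. $\square$

## 4. The optimal value function as the only viscosity solution

Throughout this section we assume (H), and all problems satisfy (A) and (B).

**Theorem 4.1.** *Let $\omega$ be a non-Osgood modulus. There are a nonzero functional $e_0^*\in\mathcal Y^*$ and a direction field $d$ on $\mathcal Y$, with*
$$\tfrac12\le\|d\|\le\tfrac32,\qquad\|d(u)-d(u')\|\le8\,\omega(\|u-u'\|),$$
*such that the following statements hold for every problem (1.1).*

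*(i) Let $U_1$ be bounded and open, with $\overline{U_1}\subset U$. Let $w_1,w_2\in C(\overline{U_1})$ be a subsolution and a supersolution of (1.2) in $U_1$. If $w_1\le w_2$ on $\partial U_1$, then $w_1\le w_2$ in $U_1$.*

*(ii) If $\varphi$ is locally Lipschitz and $w$ solves (2.1) in an open ball contained in $U$, then in that ball both $w-v$ and $\varphi$ depend only on $\langle e_0^*,u\rangle$.*

*(iii) If $U$ is connected, the solutions of (1.2) in $U$ are exactly the functions $v+c$.*

*Proof.* By Markushevich's theorem [10], $\mathcal Y$ has a finite or countable biorthogonal system $(e_n,e_n^*)_{n\ge0}$ such that the $e_n$ span a dense subspace and the $e_n^*$ separate points. We take $\|e_n\|=1$, and write $t=\langle e_0^*,u\rangle$ and $z_n=\langle e_n^*,u\rangle$ for $n\ge1$.

Let $\beta_n$ be given by Theorem 3.1 for $\varepsilon=2^{-n-1}$ and the modulus $2^{-n}(\|e_0^*\|+\|e_n^*\|)^{-1}\omega$. Define
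$$d(u)=e_0+\sum_{n\ge1}\beta_n(t,z_n)\,e_n.$$
This field satisfies the stated bounds and has relatively compact range, so Lemma 2.5 applies. Along a trajectory, $t$ increases at unit speed and each $z_n$ solves $\dot z_n=\beta_n(t,z_n)$. Conversely, any choice of solutions of these scalar equations with the initial values of $u$ defines a trajectory from $u$.

Call $u$ *good* if $t$ is dyadic and each scalar equation has a unique forward solution from $(t,z_n)$. Good points are regular. By Theorem 3.1(iii), any point with dyadic $t$ becomes good after adding a suitable, arbitrarily small sum $\sum_{n\ge1}s_ne_n$. Thus good points are dense in each hyperplane on which $t$ is a dyadic constant, and hence in $\mathcal Y$.

(i) The trajectory from a good point of $U_1$ reaches $\partial U_1$, because $t$ is bounded on $U_1$. By Lemma 2.5, $w_1-w_2$ is nondecreasing along it up to the first exit time. So $w_1\le w_2$ at good points, and everywhere in $U_1$ by continuity.

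(ii) Put $h=w-v$. Let $u$ be good, fix $n\ge1$, and suppose that the segment $\{u+se_n:0\le s\le R\}$ lies in the ball. On a neighborhood of this compact segment, $\varphi$ has a Lipschitz constant $L$. Let $\tau_j$ and $Z_j$ be the objects associated with $\beta_n$. Take $j$ so large that $t\in\tau_j\mathbb Z$ and all trajectories from the segment stay in this neighborhood for a time $\tau_j$.

The point $u+se_n$ is good for all but countably many $s$. For these $s$, let $\zeta_s$ be the $n$th coordinate of its trajectory; the other coordinates do not depend on $s$. Forward unique solutions that meet stay together, so $\zeta_s\le\zeta_{s'}$ when $s<s'$.

The set $Z_j(t)$ cuts the segment into finitely many pieces. If $s<s'$ correspond to good points interior to the same piece, their trajectories coincide after time $\tau_j$. Lemma 2.5 then gives
$$|h(u+s'e_n)-h(u+se_n)|\le L\int_0^{\tau_j}\big(\zeta_{s'}(\sigma)-\zeta_s(\sigma)\big)\,d\sigma.$$
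Choose one such pair in each piece and add the inequalities. By the ordering, the integrands add up to at most $R+2\tau_j$. Letting the pairs tend to the endpoints of their pieces, we get
$$|h(u+Re_n)-h(u)|\le L\tau_j(R+2\tau_j).$$
The right-hand side tends to zero as $j\to\infty$.

By density and continuity, $h$ is constant on every segment in the ball that is parallel to some $e_n$, $n\ge1$. It is therefore constant on every section of the ball parallel to $\operatorname{span}\{e_1,\dots,e_n\}$. The union of these spans is dense in $\ker e_0^*$, so $h(u)=H(t)$ for some function $H$.

At a good point $u$, Lemma 2.5 shows that $H$ has right derivative $\varphi(u)$ at $t$. Thus $\varphi$ takes the same value at good points with the same $t$. By continuity it depends only on $t$.

(iii) Let $w$ solve (1.2) and let $u_0\in U$. By (ii), $w-v=H(t)$ in a ball centered at $u_0$. Choose a good point very close to $u_0$ with a smaller value of $t$. Since $w-v$ is constant along its trajectory, $H$ is constant near $\langle e_0^*,u_0\rangle$. Hence $w-v$ is locally constant, and so constant. The converse is Lemma 2.3. $\square$

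Under Osgood's condition the classical picture holds.

**Theorem 4.2.** *Let $d$ be a direction field that has an Osgood modulus of continuity near $u_0\in U$, and let $\varphi$ be continuous. There is a hyperplane through $u_0$ such that (2.1) has, in a fixed neighborhood of $u_0$, a solution with any prescribed continuous values on that hyperplane.*

*Proof.* By Osgood's existence and uniqueness theorem and Osgood's lemma, which hold in Banach spaces [3, Section 3.1], $d$ has a continuous local flow $\Psi_s$. Choose $e^*\in\mathcal Y^*$ with $\langle e^*,d(u_0)\rangle=1$. Near $u_0$, this functional increases along trajectories at a rate between $1/2$ and $3/2$. Each $u$ near $u_0$ therefore has a unique representation $u=\Psi_{T(u)}(\pi(u))$ with $T(u)$ small and $\pi(u)\in u_0+\ker e^*$. The maps $T$ and $\pi$ are continuous.

For any continuous function $\chi$ on the hyperplane, put
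$$h(u)=\chi(\pi(u))+\int_0^{T(u)}\varphi\big(\Psi_s(\pi(u))\big)\,ds.$$
By Lemma 2.3, $v+h$ solves (2.1). It equals $v+\chi$ on the hyperplane. $\square$

**Corollary 4.3.** *For a modulus $\omega$, the following are equivalent.*

*(a) $\int_0^1dr/\omega(r)<\infty$.*

*(b) There is a determining unit direction field on $\mathcal Y$ with modulus of continuity $C\omega$, for some $C>0$.*

*(c) There are a direction field $d$ on $\mathcal Y$ with modulus of continuity $C\omega$, for some $C>0$, and a functional $\varphi\in\mathcal Y^*$, such that $-\langle\nabla w,d\rangle+\varphi=0$ has no continuous viscosity solution in any nonempty open set.*

*Proof.* Assume (a). Normalizing the field of Theorem 4.1 gives (b). Part (ii) of that theorem, applied to the trivial problem and $\varphi=e_1^*$, gives (c). If (a) fails, Theorem 4.2 contradicts both (b) and (c), since a hyperplane has positive dimension. $\square$

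The planar example in the introduction follows by taking $\varphi=-z$ and reversing time, with $b(t,z)=-\beta_1(-t,z)$.

**Remark 4.4.** The comparison principle in [17, Lemma 5.1] is finite dimensional and uses all directions. It also assumes a continuity property of the second term of (1.2), which fails at the kinks of $v$. Under (A) and (B), Theorem 4.1(i) has none of these restrictions.

**Remark 4.5.** The assumption on $\mathcal Y^*$ cannot simply be dropped. On $\ell^1$, consider the Lipschitz function $h(u)=\sum_n(-1)^n|u_n|$. Its symmetric second differences along the coordinate vectors $e_n$, with steps $2|u_n|+1/n$, show that $\mathcal J^+h(u)$ and $\mathcal J^-h(u)$ are empty at every point. So $h$ solves (1.2) for the trivial problem and every $d$.

## 5. Regularity in finite dimensional spaces

Let $\mathcal Y=\mathbb R^m$ with $m\ge2$, and fix $0<\alpha<1$. Take $\beta$ from Theorem 3.1 with $\omega(r)=r^\alpha$ and $\varepsilon=1/m$. For $u=(t,z_1,\dots,z_{m-1})$, define
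$$d(u)=\big(1,\beta(t,z_1),\dots,\beta(t,z_{m-1})\big).\tag{5.1}$$
This field is of class $C^\alpha$, and the proof of Theorem 4.1(i)–(iii) applies to it unchanged. We define good points as in that proof.

For $\gamma>0$, let $\|\varphi\|_\gamma$ be the sum of $\sup_U|\varphi|$ and the $\gamma$-Hölder seminorm of $\varphi$ on $U$. Put $\|\varphi\|_0=\sup_U|\varphi|$; in this case $\varphi$ need not be continuous.

**Theorem 5.1.** *There is a constant $C=C(m,\alpha)$ with the following property. Let $0\le\gamma\le\alpha$ and $\|\varphi\|_\gamma<\infty$. If $w$ solves (2.1) in $U$ for the field (5.1), then $h=w-v$ satisfies*
$$|h(u)-h(u')|\le C\|\varphi\|_\gamma\,|u-u'|^{1-\alpha+\gamma}$$
*whenever $u\in U$ and $C|u-u'|^{1-\alpha}\le\min\{1,\operatorname{dist}(u,\partial U)\}$.*

*Proof.* Constants below depend only on $m$ and $\alpha$. Suppose first that $u$ and $u'$ are good and differ in only one coordinate $z_n$. Choose $j\ge1$ with $N^{-j-1}<|u-u'|\le N^{-j}$. All points used below lie within $CN^{-j(1-\alpha)}$ of $u$, and hence in $U$ if the constant in the statement is large enough.

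Two solutions of (3.1) satisfy $\frac{d}{dt}|z-z'|^{1-\alpha}\le8$ while they are distinct. By Theorem 3.1(iv), solutions at distance $O(N^{-j})$ therefore remain at distance $O(N^{-j})$ for a time $\tau_j$. Let $a,a'$ be good points that differ only in $z_n$, by $O(N^{-j})$. For $0\le T\le\tau_j$, Lemma 2.5 gives
$$\Big|\big[h(y_a(T))-h(a)\big]-\big[h(y_{a'}(T))-h(a')\big]\Big|\le C\|\varphi\|_\gamma\,\tau_jN^{-j\gamma}.\tag{5.2}$$
For $\gamma=0$, each bracket is bounded by $\tau_j\|\varphi\|_0$. For $\gamma>0$, each bracket is the integral of $\varphi$ along the corresponding trajectory.

Apply (5.2) to $u$ and $u'$, with $T$ chosen so that $t+T\in\tau_j\mathbb Z$. The points $y_u(T)$ and $y_{u'}(T)$ are good, and they are joined by a segment parallel to the $z_n$-axis of length $O(N^{-j})$. By Theorem 3.1(iv), $Z_j(t+T)$ cuts this segment into a bounded number of pieces.

If $a,a'$ are good points interior to one piece, then $y_a(\tau_j)=y_{a'}(\tau_j)$, so (5.2) bounds $|h(a)-h(a')|$. Good points are dense in the segment. Adding over the pieces, we obtain
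$$|h(u)-h(u')|\le C\|\varphi\|_\gamma N^{-j(1-\alpha+\gamma)}\le C'\|\varphi\|_\gamma|u-u'|^{1-\alpha+\gamma}.$$
By density, and by changing one coordinate at a time, the estimate holds for all sufficiently close pairs with the same $t$.

For points with different times, we may assume by symmetry and density that $t<t'$ and that $u$ is good. Along $y_u$, the function $h$ changes by at most $(t'-t)\|\varphi\|_0$ up to time $t'$. The point reached lies within $3|u-u'|$ of $u'$ and has the same first coordinate. The previous case completes the proof. $\square$

Applying the theorem to the trivial problem gives a one-direction counterpart of [17, Theorem 3.1].

**Corollary 5.2.** *Let $d$ be the field (5.1), and let $w$ be a continuous viscosity solution of $-\nabla w\cdot d+g=0$. If $g$ is locally bounded, then $w$ is locally Hölder continuous with exponent $1-\alpha$. If $g$ is locally of class $C^\alpha$, then $w$ is locally Lipschitz. In particular, these estimates hold for $v$ with $g=g_d$, and their constants involve the optimization problem only through $\|g_d\|_0$ and $\|g_d\|_\alpha$, respectively.*

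No field of class $C^\alpha$ gives better exponents.

**Proposition 5.3.** *Let $d$ be any direction field of class $C^\alpha$ near $u_0\in U\subset\mathbb R^m$, and let $0\le\gamma\le\alpha$. In a neighborhood of $u_0$ there are $\varphi$ with $\|\varphi\|_\gamma<\infty$ and a solution $w$ of (2.1) such that, on some line through $u_0$,*
$$(w-v)(u)=|u-u_0|^{1-\alpha+\gamma}.$$

*Proof.* After a rigid motion we may assume that $u_0=0$ and that, near $0$, $d=d_1\,(1,b)$, where $d_1>0$ and $b$ are of class $C^\alpha$. Write $u=(t,z)\in\mathbb R\times\mathbb R^{m-1}$, and let $\xi$ solve $\dot\xi=b(t,\xi)$ with $\xi(0)=0$. Put $\zeta=z-\xi(t)$, $\theta=1-\alpha+\gamma$ and $h=|\zeta|^\theta$. Define $\varphi=0$ on the curve $\zeta=0$, and off the curve let
$$\varphi=\nabla h\cdot d=\theta\,d_1|\zeta|^{\theta-2}\,\zeta\cdot\big(b(t,z)-b(t,\xi(t))\big).$$
Then $v+h$ solves (2.1) by Lemma 2.3, where at points with $\zeta=0$ we use the curve itself. On the hyperplane $t=0$ we have $h=|z|^\theta$.

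It remains to estimate $\varphi$. We have $|\varphi|\le C|\zeta|^\gamma$, and $\zeta$ is Lipschitz. Consider two points at distance $r$. If $r\le c|\zeta|$ at one of them, with $c$ a small constant, the values of $\varphi$ differ by at most
$$C\big(|\zeta|^{\gamma-\alpha}r^\alpha+|\zeta|^{\gamma-1}r\big)\le C'r^\gamma.$$
Otherwise both values are at most $Cr^\gamma$ in absolute value. Hence $\|\varphi\|_\gamma<\infty$. $\square$
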